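# Interpreting OLS Estimands When Controls Are Not Saturated: Latent Strata and the Limits of Weight Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Słoczyński (2022) writes the OLS coefficient on a binary treatment as a weighted average of two group-specific parameters, with weights that tend to favor the smaller group. I ask how this decomposition responds when only the group sizes change. I first show that any such regression with $K$ controls, finite second moments, and no collinearity satisfies Angrist's variance-weighting formula over at most $K+1$ *latent strata*. These are signed affine functions of the controls, and they depend on neither the outcome nor the group sizes. When the controls have different means in the two groups and a nonsingular covariance matrix in each, I characterize every way in which Słoczyński's weights can depend on the treated share. With three strata, a group's weight can rise as the group grows. This is impossible if the true propensity score lies in $[\varepsilon,1-\varepsilon]$ with $\varepsilon\ge(2-\sqrt2)/4\approx0.146$, and the constant is sharp. A single partial $R^2$ determines the direction of change.

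## I. Introduction

Consider the linear projection of an outcome $y$ on a binary treatment $d$ and a row vector $X$ of $K$ controls,
$$\mathrm L(y\mid 1,d,X)=\alpha+\tau d+X\beta. \tag{1}$$
If $X$ consists of stratum indicators, $\tau$ is a variance-weighted average of within-stratum differences in means (Angrist, 1998). For arbitrary controls, Słoczyński (2022) shows that $\tau$ averages two parameters, which under further assumptions are the average effects on the treated (ATT) and the untreated (ATU). His formula displays "weight reversal": other things equal, the weight on a group falls with its size.

Other things, however, are not equal. Suppose a researcher samples more treated units from the same population, or discards untreated units at random. The composition of each group is unchanged. Yet the linear probability model for $d$ changes, and both the weights and the two parameters are built from that model. Słoczyński runs this experiment numerically for $\tau$, but his monotonicity proof concerns a different one, an intercept shift in a linear propensity score. Does a group get a larger weight merely by becoming smaller?

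To answer this, I identify the part of the regression that does not move with the group sizes. My main result is that, under the usual moment and rank conditions, Angrist's formula holds for every regression of the form (1), once observed strata are replaced by at most $K+1$ uniquely defined latent strata. If the controls also have full rank within each group and different means across groups, a saturated model with these strata reproduces OLS, regression adjustment, and Słoczyński's entire decomposition, at all group sizes at once. Like his theorem, this is a descriptive result. Its causal reading needs additional assumptions.

Under the same conditions, I then answer the question. With two latent strata, a group's weight always falls as it grows. With three or more it need not, and I describe exactly which patterns occur and how much overlap rules out the exceptions. I also provide an outcome-free diagnostic. It gives the slope of the weights, and it enters a sharp bound on the gap between the implied ATT and ATU in correctly specified models with a constant effect.

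Section II states the results, Section III illustrates them, and Section IV concludes. The longer proofs are in the appendix.

## II. A Stratified Interpretation of OLS

### A. Leading Example

Let the groups be equally large, and let a single control $x$ be normal with unit variance and mean $3/4$ among the treated and $-3/4$ among the untreated. The true propensity score is logistic. Its linear approximation, $0.5+0.24x$, is unbounded, so the usual conditions for Angrist's formula fail.

Now assign each unit the "memberships"
$$\phi_1=0.5-0.4x,\qquad \phi_2=0.5+0.4x.$$
They sum to one, although each can be negative. Counting units with these memberships gives two equally large strata with treatment rates of 20% and 80%. Both are exactly balanced: the mean of $x$ is $-1.25$ in the first and $1.25$ in the second, for treated and untreated units alike.

For every outcome, $\tau$ is the simple average of the two within-stratum differences in means, as Angrist's formula prescribes. If the group sizes change, the same two differences are averaged with new weights. I now show that this construction is general.

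### B. Main Result

Let $\rho=\mathrm P(d=1)$ and $p(X)=\mathrm L(d\mid1,X)$, and let $R^2$ be the $R^2$ of this projection. Write $\mathrm E_j$ and $\mathrm V_j$ for moments conditional on $d=j$, and set $\Sigma_j=\mathrm V_j(X)$ and $\Delta=(\mathrm E_1X-\mathrm E_0X)'$. Throughout, *changing $\rho$* means doing so with the distribution of $(y,X)$ given $d$ held fixed. This is equivalent to weighted least squares with one weight per group.

**Assumption 1.** $y$ and $X$ have finite second moments, and $(d,X)$ has a nonsingular covariance matrix.

**Assumption 2.** $\Sigma_1$ and $\Sigma_0$ are nonsingular, and $\Delta\neq0$.

Under both assumptions, let $\ell_j(X)$ be the projection of $y$ on $(1,X)$ in group $j$. The regression adjustment estimands are $\tau_{RA,j}=\mathrm E_j[\ell_1(X)-\ell_0(X)]$. Projecting on $(1,p(X))$ instead gives lines $\alpha_j+\gamma_jp(X)$ and Słoczyński's average partial linear effects,
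$$\tau_{APLE,j}=\alpha_1-\alpha_0+(\gamma_1-\gamma_0)\,\mathrm E_j[p(X)].$$
These are his implied ATT ($j=1$) and ATU ($j=0$). His Theorem 1 states that
$$\tau=w_1\tau_{APLE,1}+w_0\tau_{APLE,0},\qquad w_0=1-w_1=\frac{\rho\,\mathrm V_1[p(X)]}{\rho\,\mathrm V_1[p(X)]+(1-\rho)\mathrm V_0[p(X)]}. \tag{2}$$

Let $\mathcal X$ be the space of affine functions of $X$. A *linear stratification* consists of nonzero $\phi_1,\dots,\phi_m\in\mathcal X$ and numbers $\pi_1<\dots<\pi_m$ such that
$$\sum_{s=1}^m\phi_s=1\qquad\text{and}\qquad \mathrm E[(d-\pi_s)\phi_s\,g]=0\quad\text{for all }s\text{ and all }g\in\mathcal X. \tag{3}$$
The indicator of an actual stratum with propensity score $\pi_s$ satisfies the second condition for every function $g$ of $X$. Here it is required only for the functions that the regression uses. I call the $\phi_s$ latent strata, and define
$$q_s=\mathrm E(\phi_s),\qquad f_{js}=\mathrm E_j(\phi_s),\qquad \bar y_{js}=\frac{\mathrm E_j(\phi_sy)}{f_{js}},\qquad \tau_s=\bar y_{1s}-\bar y_{0s},$$
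with $\bar y_{js}=0$ if $f_{js}=0$.

**Theorem 1 (Stratified Interpretation of OLS).** *Under Assumption 1:*

*(i) There is exactly one linear stratification. It has $m\le K+1$, $q_s>0$, $\sum_sq_s=1$, and $\pi_s=\rho f_{1s}/q_s\in[0,1]$. The functions $\phi_s$ depend on neither $y$ nor $\rho$.*

*(ii) The OLS estimand is*
$$\tau=\frac{\sum_s q_s\pi_s(1-\pi_s)\,\tau_s}{\sum_s q_s\pi_s(1-\pi_s)}.$$

*Under Assumptions 1 and 2:*

*(iii) $m\ge2$, all $f_{js}$ are positive, and each latent stratum is exactly balanced:*
$$\mathrm E_1(\phi_sX)/f_{1s}=\mathrm E_0(\phi_sX)/f_{0s}=:\bar X_s.$$
*Moreover, $\tau_s=\ell_1(\bar X_s)-\ell_0(\bar X_s)$ and $\tau_{RA,j}=\sum_sf_{js}\tau_s$.*

*(iv) Define the "saturated twin" as the population with an observed stratum $S$, where $\mathrm P(S=s\mid d=j)=f_{js}$, the outcome is $\bar y_{dS}$, and the controls are $m-1$ stratum indicators. At every $\rho\in(0,1)$, its true propensity score is $\pi_S$, and it has the same $\tau$, $\tau_{RA,j}$, $\tau_{APLE,j}$, $w_j$, and $R^2$ as the original regression.*

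*Proof.* See appendix A. ∎

The strata are easy to compute. With $Z=(1,X)$, decompose the coefficient vector of the constant function into eigenvectors of $[\mathrm E(Z'Z)]^{-1}\mathrm E(dZ'Z)$ with distinct eigenvalues. The components are the coefficient vectors of the $\phi_s$, and the eigenvalues are the $\pi_s$.

Let $e(X)=\mathrm P(d=1\mid X)$. Taking $g=\phi_s$ in (3) gives $\pi_s=\mathrm E[e(X)\phi_s^2]/\mathrm E(\phi_s^2)$. Thus, unlike $p(X)$, the latent scores respect any bounds on the true propensity score.

Theorem 1 also applies to the empirical distribution of a sample, so its identities hold for estimates as well as estimands.

### C. Causal Interpretation

Because memberships can be negative, latent strata are generally not subpopulations, and $\bar X_s$ may lie outside the support of $X$. A causal interpretation of $\tau_s$ therefore relies on extrapolation. Let $y(1)$ and $y(0)$ be the potential outcomes.

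**Assumption 3.** For $j=0,1$, $\mathrm E[y(j)\mid X,d]=\mathrm E[y(j)\mid X]$, and this function is affine in $X$.

This is weaker than the corresponding conditions in Słoczyński (2022), which require both conditional means to be linear in the single index $p(X)$. Let $c(\cdot)$ be the affine function with $c(X)=\mathrm E[y(1)-y(0)\mid X]$.

**Corollary 1 (Causal Interpretation of Latent Strata).** *Under Assumptions 1–3, $\tau_s=c(\bar X_s)$, and*
$$\tau_{ATT}=\sum_sf_{1s}\tau_s,\qquad \tau_{ATU}=\sum_sf_{0s}\tau_s,\qquad \tau_{ATE}=\sum_sq_s\tau_s.$$

*Proof.* Assumption 3 gives $\ell_j(X)=\mathrm E[y(j)\mid X]$. Now use Theorem 1(iii) and $q_s=\rho f_{1s}+(1-\rho)f_{0s}$. ∎

### D. Implications of Theorem 1

I begin with the form of weight reversal that always holds.

**Corollary 2 (Harmonic Weight Reversal).** *Under Assumptions 1 and 2,*
$$\tau=\frac{\sum_sh_s\tau_s}{\sum_sh_s},\qquad h_s=\left(\frac{1-\rho}{f_{1s}}+\frac{\rho}{f_{0s}}\right)^{-1}.$$
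*Hence $\tau\to\tau_{RA,1}$ as $\rho\to0$ and $\tau\to\tau_{RA,0}$ as $\rho\to1$. For a suitable outcome satisfying Assumption 3, $\tau$ takes any $m$ prescribed values at any $m$ distinct values of $\rho$.*

*Proof.* Since $q_s\pi_s=\rho f_{1s}$ and $q_s(1-\pi_s)=(1-\rho)f_{0s}$, we have $q_s\pi_s(1-\pi_s)=\rho(1-\rho)h_s$. This gives the formula and the limits.

With $t=\rho/(1-\rho)$, we can write $h_s=(1+t)f_{0s}/(t+f_{0s}/f_{1s})$. The ratios $f_{0s}/f_{1s}$ are distinct because the $\pi_s$ are. At $m$ distinct values of $t$, the $h_s$ therefore form a rescaled Cauchy matrix, which is nonsingular. Finally, $y(0)=0$ and $y(1)=\sum_sk_s\phi_s$ give $\tau_s=k_s$ for arbitrary $k_s$, by (A1) in the appendix. ∎

ATE weights each stratum by the arithmetic mean of its shares in the two groups, with $\rho$ attached to the treated share. OLS uses the harmonic mean, with $\rho$ attached to the untreated share. The last claim of Corollary 2 also shows that $m$ is minimal. As $y$ varies, the functions $\rho\mapsto\tau$ span an $m$-dimensional space. Any decomposition of $\tau$ whose weights are free of $y$ and whose components are free of $\rho$ thus needs at least $m$ terms.

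When $m\ge3$, the two components in (2) must therefore move with $\rho$ for some outcomes. To describe the weights, define
$$\eta=1-\frac{\text{residual variance of }d\cdot p(X)\text{ projected on }(1,d,X)}{\text{residual variance of }d\cdot p(X)\text{ projected on }(1,d,p(X))}.$$
This is the partial $R^2$ of the controls for the interaction $d\cdot p(X)$. It does not involve the outcome.

**Theorem 2 (Group Sizes and OLS Weights).** *Let Assumptions 1 and 2 hold, and put $z=\operatorname{logit}\rho$.*

*(i) $0\le\eta<1$, with $\eta=0$ if and only if $m=2$, and*
$$\frac{\partial\operatorname{logit}w_0}{\partial z}=1-2\eta.$$

*(ii) Let $U$ be standard logistic. There are real numbers $u_1<v_1<u_2<\dots<v_{m-2}<u_{m-1}$ such that, for all $\rho$,*
$$w_0=\mathrm P(z+U\in A),\qquad A=(u_1,v_1)\cup\dots\cup(u_{m-2},v_{m-2})\cup(u_{m-1},\infty).$$
*Conversely, every set of this form arises from some saturated model with $m$ strata.*

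*Proof.* See appendix B. ∎

A group that grows slightly thus loses weight if $\eta<1/2$ and gains weight if $\eta>1/2$. With two latent strata, $A$ is a half-line and $w_0$ is a logistic curve in $z$. With more, widely spaced endpoints make $w_0$ climb almost to one and return almost to zero $m-2$ times before its final rise.

Even the opposite of weight reversal can be approximated. Take $m=3$ and $v_1=0$, and let $u_1\to-\infty$ and $u_2\to\infty$. Then $w_1\to\rho$, uniformly on compact subsets of $(0,1)$. The next result shows that such behavior requires limited overlap.

**Theorem 3 (Overlap and Monotonicity).** *Let Assumptions 1 and 2 hold, and let $0<a<b<1$. Suppose that $a\le e(X)\le b$ almost surely at the current value of $\rho$.*

*(i) At this value of $\rho$,*
$$\eta\le\bar\eta(a,b):=\left(\sqrt{b(1-a)}-\sqrt{a(1-b)}\right)^2.$$
*For each $\rho\in(a,b)$, this is the supremum of $\eta$ over saturated models with three strata that satisfy the bounds.*

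*(ii) $w_0$ is strictly increasing in $\rho$ on all of $(0,1)$ if*
$$\kappa:=\frac{b(1-a)}{a(1-b)}\le17+12\sqrt2\approx33.97.$$
*For every pair $(a,b)$ with a larger $\kappa$, some saturated model with three strata satisfies the bounds at one value of $\rho$ and has $w_0$ strictly decreasing on an interval.*

*Proof.* See appendix C. ∎

For $[a,b]=[\varepsilon,1-\varepsilon]$, the condition in (ii) is $\varepsilon\ge(2-\sqrt2)/4$. It involves neither the number of controls nor the functional form of $e(X)$.

One implication of weight reversal survives without overlap. Słoczyński's diagnostic for ATE is $\delta=\rho-w_1$. In his equal-variance case it is $2\rho-1$, which changes sign once.

**Corollary 3.** *Under Assumptions 1 and 2, $\delta=-\partial\operatorname{logit}R^2/\partial z$. There is a unique $\rho^*$ at which $\delta=0$, with $\delta<0$ below it and $\delta>0$ above it. It is the treated share that maximizes $R^2$.*

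*Proof.* The identity follows from (B1) and (B2) in the appendix. The sign of $\delta$ is that of $\operatorname{logit}w_0+z$. By Theorem 2, this function has derivative $2-2\eta>0$ and runs from $-\infty$ to $\infty$. ∎

The case $m=2$ is special because only then does $p(X)$ inherit the balancing property of a true propensity score (Rosenbaum and Rubin, 1983). Call a subspace of $\mathcal X$ that contains the constants a *linear balancing score* if the projection of $X$ on it is the same function in both groups. Define iterated scores by $p_1=p(X)$ and $p_{k+1}=\mathrm L(d\,p_k\mid1,X)$. Also let $\Sigma_\rho=\rho\Sigma_1+(1-\rho)\Sigma_0$ and $D=(\Delta'\Sigma_\rho^{-1}\Delta)^{1/2}$.

**Proposition 1 (When One Score Is Enough).** *Under Assumptions 1 and 2:*

*(i) The smallest linear balancing score is $\operatorname{span}(\phi_1,\dots,\phi_m)=\operatorname{span}(1,p_1,\dots,p_{m-1})$.*

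*(ii) If $m=2$, then $\tau_{APLE,j}=\tau_{RA,j}$ for every outcome. If $m\ge3$, a nonconstant function of $X$ is linear in $p(X)$ for at most one value of $\rho$.*

*(iii) Among outcomes with $\mathrm E(y\mid d,X)=\alpha+\tau d+X\beta$ and $\beta'\Sigma_\rho\beta=\sigma^2$,*
$$\max\left|\tau_{APLE,1}-\tau_{APLE,0}\right|=\sigma D\sqrt{\frac{\eta}{w_0w_1}}.$$

*Proof.* See appendix D. ∎

By part (ii), when $m\ge3$, a nonconstant conditional mean that is linear in $p(X)$ stops being so after any change in the group sizes. Part (iii) concerns the textbook model, in which OLS is correctly specified and the effect is constant. Whenever $\eta>0$, the implied ATT and ATU can still differ. Słoczyński allows for this under the name "bias from nonlinearity," and part (iii) gives the exact worst case of the gap.

### E. Related Work

Angrist (1998) assumes saturated controls, and Aronow and Samii (2016) assume a linear propensity score. Without linearity, Hazlett and Shinkre (2024) show that $\tau$ generally cannot be written as a weighted average of effects in the *observed* strata. Blandhol et al. (2022) and Chen (2026) show that linearity is needed for a causal interpretation that leaves the outcomes unrestricted. Theorem 1 is consistent with these results, since its strata are signed and Corollary 1 restricts the outcomes.

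Humphreys (2025) shows that in a saturated model, $\tau$ lies between ATT and ATU if the stratum effects are monotone in the propensity score. Tian, Yang, and Ding (2026) extend this to the overlap-weighted effect, which equals $\tau$ under a linear propensity score. Applying Humphreys's result to the twin gives a descriptive version for any regression satisfying Assumptions 1 and 2: if $\tau_s$ is monotone in $\pi_s$, then $\tau$ lies between $\tau_{RA,1}$ and $\tau_{RA,0}$.

The closest results for general controls are those of Słoczyński (2022) and Chattopadhyay and Zubizarreta (2023). The latter show that OLS balances the groups at one implied covariate profile. Theorem 1 splits that comparison into $m$ balanced comparisons that do not depend on $\rho$. With a single control, $m=2$, which is the case in the two-term formula of Elder, Goddeeris, and Haider (2010). Słoczyński's proposition on monotonicity is unaffected by Theorem 2, because an intercept shift changes the composition of both groups.

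The linear algebra is not new. Simultaneous diagonalization is a standard tool for matrix-weighted averages (Chamberlain and Leamer, 1976). The pairs $(\pi_s,q_s)$ are the nodes and weights of Malyshkin's (2018) "Lebesgue quadrature" for $e(X)$. Related spectral constructions appear in Matsumoto (2013) for quantum divergences and Bach (2026) for density ratios. The iterated scores form a Krylov sequence, as in partial least squares (Helland, 1988). To my knowledge, the saturated twin of a treatment regression and its consequences in section II.D are new.

## III. Applications

### A. A Saturated Model in Which Larger Groups Get Larger Weights

Let three strata contain 1%, 80%, and 19% of the treated and 19%, 80%, and 1% of the untreated. At $\rho=1/2$ their propensity scores are 0.05, 0.5, and 0.95. Let both potential outcomes equal one in the middle stratum and zero elsewhere, and control for stratum indicators. Treatment has no effect, and $\tau=0$ at every $\rho$.

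**Table 1. Changing Only the Group Sizes**

| Treated share, $\rho$ | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 |
|---|---|---|---|---|---|
| Rule of thumb for $w_1$, $1-\rho$ | 0.750 | 0.667 | 0.500 | 0.333 | 0.250 |
| Actual $w_1$ | 0.391 | 0.416 | 0.500 | 0.584 | 0.609 |
| $\eta$ | 0.566 | 0.688 | 0.773 | 0.688 | 0.566 |
| $\tau_{APLE,1}$ | −0.368 | −0.362 | −0.309 | −0.258 | −0.236 |
| $\tau_{APLE,0}$ | 0.236 | 0.258 | 0.309 | 0.362 | 0.368 |

As the treated share rises from 25% to 75%, the weight on the treated rises from 39% to 61%. The implied ATT and ATU are large and have opposite signs. The diagnostic exceeds $1/2$ in every column, and at $\rho=1/2$ the gap attains the bound in Proposition 1(iii).

### B. The Effects of a Training Program on Earnings

The results also explain two features of Słoczyński's published NSW–CPS estimates, which I have not reestimated. With 1975 earnings as the only control, $m=2$, so his implied ATT and ATU must equal the regression adjustment estimates. Both methods indeed give −69 and −6,289 dollars.

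In his richest specification, the implied estimates are 928 and −6,840, while regression adjustment gives 796 and −4,996. Given Assumption 2 in the sample, this implies $m\ge3$ and $\eta>0$. By Corollary 2, his weighted least squares estimates converge to −4,996, rather than −6,840, as the weight on untreated units goes to zero.

## IV. Conclusion

Under standard moment and rank conditions, a regression on a binary treatment is a variance-weighted average over latent strata that do not depend on the group sizes. Under Assumptions 1 and 2, weight reversal is exact at the level of these strata, in the form of a harmonic mean. It carries over to the two weights in Słoczyński's decomposition when there are two latent strata or when overlap is strong enough, and it can fail otherwise. Researchers who report that decomposition can check its behavior by reporting $\eta$, which takes two auxiliary regressions.

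## Appendix

I write $p$ for $p(X)$.

### A. Proof of Theorem 1

*Part (i).* Give $\mathcal X$ the inner product $\mathrm E(gh)$, and define $Tg=\mathrm L(dg\mid1,X)$. Since $\mathrm E[(Tg)h]=\mathrm E(dgh)$ for $g,h\in\mathcal X$, the operator $T$ is self-adjoint with eigenvalues in $[0,1]$. The second condition in (3) says that $T\phi_s=\pi_s\phi_s$. By the spectral theorem, the function $1$ is uniquely a sum of eigenvectors with distinct eigenvalues. There are at most $\dim\mathcal X=K+1$ of them.

For $r\ne s$, we have $\mathrm E(\phi_r\phi_s)=0$ and $\mathrm E(d\phi_r\phi_s)=\pi_s\mathrm E(\phi_r\phi_s)=0$. The strata are therefore orthogonal within each group. Because they sum to one,
$$\mathrm E_j(\phi_r\phi_s)=f_{js}\,\mathbf 1\{r=s\},\qquad j=0,1. \tag{A1}$$
Hence $q_s=\mathrm E(\phi_s^2)>0$, and clearly $\sum_sq_s=1$. Taking $g=1$ in (3) gives $\rho f_{1s}=q_s\pi_s$, and so $(1-\rho)f_{0s}=q_s(1-\pi_s)$.

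The second condition in (3) can be written as
$$\rho(1-\pi_s)\,\mathrm E_1(\phi_sg)=(1-\rho)\pi_s\,\mathrm E_0(\phi_sg). \tag{A2}$$
If the odds $\rho/(1-\rho)$ are multiplied by $k>0$, then (A2) holds for the same $\phi_s$ with $\pi_s$ replaced by
$$\frac{k\pi_s}{k\pi_s+1-\pi_s}. \tag{A3}$$
This map is strictly increasing, and Assumption 1 is preserved. By uniqueness, the $\phi_s$ do not depend on $\rho$. Their definition does not involve $y$.

*Part (ii).* We have $p=T1=\sum_s\pi_s\phi_s$, so
$$d-p=\sum_s\left[d(1-\pi_s)-(1-d)\pi_s\right]\phi_s.$$
If $f_{js}=0$, then $\phi_s$ vanishes almost surely in group $j$ by (A1). Thus $\mathrm E_j(\phi_sy)=f_{js}\bar y_{js}$ in all cases, and
$$\mathrm E[(d-p)y]=\sum_sq_s\pi_s(1-\pi_s)\tau_s,\qquad \mathrm E[(d-p)^2]=\mathrm E[(d-p)d]=\sum_sq_s\pi_s(1-\pi_s). \tag{A4}$$
The second quantity is positive by Assumption 1. By the Frisch–Waugh theorem, $\tau$ is the ratio of the two.

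*Part (iii).* Under Assumption 2, no nonzero element of $\mathcal X$ vanishes almost surely in either group, so $f_{js}=\mathrm E_j(\phi_s^2)>0$. If $m=1$, then $p$ is constant, which contradicts $\Delta\ne0$. Dividing (A2), with $g$ equal to a control, by (A2) with $g=1$ gives balance.

Since $\phi_s\in\mathcal X$, we have $\mathrm E_j(\phi_sy)=\mathrm E_j[\phi_s\ell_j(X)]=f_{js}\ell_j(\bar X_s)$. This gives the formula for $\tau_s$. The formula for $\tau_{RA,j}$ follows because $\ell_1-\ell_0$ is affine, $\sum_sf_{js}=1$, and $\sum_sf_{js}\bar X_s=\mathrm E_jX$.

*Part (iv).* By Bayes' rule, the twin has $\mathrm P(d=1\mid S=s)=\rho f_{1s}/q_s=\pi_s$. It satisfies Assumptions 1 and 2, and its latent strata are its stratum indicators. Parts (ii) and (iii) then give the same $\tau$ and $\tau_{RA,j}$ in both populations.

The remaining quantities are determined by $\rho$ and the within-group means of $p$, $p^2$, $y$, and $py$. By (A1), in the original population these are
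$$\sum_sf_{js}\pi_s,\qquad\sum_sf_{js}\pi_s^2,\qquad\sum_sf_{js}\bar y_{js},\qquad\sum_sf_{js}\pi_s\bar y_{js}.$$
They take the same values in the twin. Since $f_{js}$ and $\bar y_{js}$ are free of $\rho$, one twin serves for every $\rho$. ∎

### B. Proof of Theorem 2

*Step 1: the weights.* We have $\mathrm V(X)=\Sigma_\rho+\rho(1-\rho)\Delta\Delta'$ and $\mathrm{Cov}(X',d)=\rho(1-\rho)\Delta$. The slope vector of $p$ is therefore
$$\beta_p=\frac{\rho(1-\rho)}{1+\rho(1-\rho)D^2}\,\Sigma_\rho^{-1}\Delta,$$
and $R^2=\beta_p'\Delta$.

Change coordinates so that $\Sigma_0=I$ and $\Sigma_1$ is diagonal. For each distinct diagonal entry, sum the squares of the corresponding coordinates of $\Delta$. Let $\lambda_1>\dots>\lambda_n>0$ be the entries with a positive sum, and let $c_1,\dots,c_n$ be these sums. With $t=e^z$, define
$$G(t)=\Delta'(\Sigma_0+t\Sigma_1)^{-1}\Delta=\sum_{i=1}^n\frac{c_i}{1+t\lambda_i}.$$
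Since $G(t)=(1-\rho)D^2$,
$$\frac{R^2}{1-R^2}=\rho\,G(t). \tag{B1}$$

Put $\theta_i=t\lambda_i/(1+t\lambda_i)\in(0,1)$ and $\nu_i=c_i(1-\theta_i)/G(t)$. The $\nu_i$ are positive and sum to one. The coordinates belonging to $\lambda_i$ contribute the share $\nu_i$ of $\beta_p'\Sigma_\rho\beta_p$, and $\rho\Sigma_1=\theta_i\Sigma_\rho$ on these coordinates. Hence
$$w_0=\frac{\rho\,\beta_p'\Sigma_1\beta_p}{\beta_p'\Sigma_\rho\beta_p}=\sum_i\nu_i\theta_i=-\frac{\partial\log G}{\partial z}. \tag{B2}$$

Let $Q=\sum_i\nu_i(\theta_i-w_0)^2$, so that $\sum_i\nu_i\theta_i(1-\theta_i)=w_0w_1-Q>0$. Using $\partial\theta_i/\partial z=\theta_i(1-\theta_i)$ and $\partial\log\nu_i/\partial z=w_0-\theta_i$, we obtain
$$\frac{\partial w_0}{\partial z}=w_0w_1-2Q. \tag{B3}$$

*Step 2: the diagnostic.* Let $\tilde X=X-\mathrm E(X\mid d)$, $\tilde p=\tilde X\beta_p$, and $\xi=(d-w_0)\tilde p$. The difference $dp-\xi=d\,\mathrm E_1(p)+w_0\tilde p$ lies in the span of $(1,d,p)$. Also, $\xi$ has mean zero in each group and is orthogonal to $\tilde p$ by (2). So $\xi$ is the residual from projecting $dp$ on $(1,d,p)$.

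Let $r=\mathrm E(\tilde X'\xi)=(\rho\Sigma_1-w_0\Sigma_\rho)\beta_p$. Then
$$\mathrm E(\xi^2)=w_0w_1\,\beta_p'\Sigma_\rho\beta_p,\qquad r'\Sigma_\rho^{-1}r=Q\,\beta_p'\Sigma_\rho\beta_p. \tag{B4}$$
The second quantity is the variance of the projection of $\xi$ on $(1,d,X)$. Therefore
$$\eta=\frac{Q}{w_0w_1}\in[0,1), \tag{B5}$$
and $\eta=0$ exactly when $n=1$. Dividing (B3) by $w_0w_1$ gives the derivative in part (i).

*Step 3: $n=m-1$.* I use an elementary fact. A sum of $k$ terms $A_i/(t+B_i)$, with $A_i>0$ and distinct real $B_i$, has a numerator of degree $k-1$ and changes sign between consecutive poles. It thus has exactly $k-1$ zeros, one between each pair of consecutive poles.

Let $H(t)=\sum_sf_{0s}/(t+f_{0s}/f_{1s})$. By (A4), $1-R^2=(1+t)H(t)$. Combining this with (B1) gives the identity of rational functions
$$1/H(t)=1+t+tG(t).$$
The left side has $m-1$ finite poles and the right side has $n$. This completes part (i).

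*Step 4: the possible paths.* Put $u_i=-\log\lambda_i$. Applying the same fact to $G$ gives
$$G(t)=G(0)\,\frac{\prod_{i=1}^{n-1}(1+te^{-v_i})}{\prod_{i=1}^{n}(1+te^{-u_i})},\qquad u_i<v_i<u_{i+1}. \tag{B6}$$
Let $\Lambda$ be the logistic distribution function, so that $\Lambda(z-u)=\mathrm P(z+U>u)$. By (B2),
$$w_0=\sum_{i=1}^n\Lambda(z-u_i)-\sum_{i=1}^{n-1}\Lambda(z-v_i)=\mathrm P(z+U\in A).$$

Conversely, take any interlacing $u_i$ and $v_i$, and define $G$ by (B6) with $G(0)=1$. Its partial fraction expansion is $\sum_ic_i/(1+te^{-u_i})$, where
$$c_i=\frac{\prod_k(1-e^{u_i-v_k})}{\prod_{k\ne i}(1-e^{u_i-u_k})}.$$
The numerator and denominator each have $i-1$ negative factors, so $c_i>0$. This $G$ is generated by $n$ controls that are normal in each group, with $\Sigma_0=I$, $\Sigma_1=\operatorname{diag}(e^{-u_i})$, and $\Delta_i=\sqrt{c_i}$. By Step 3 and Theorem 1(iv), the saturated twin has $n+1$ strata and the same $w_0$ at every $\rho$. ∎

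### C. Proof of Theorem 3

*Part (i).* For any coordinate $x$ of $X$,
$$\rho\,\mathrm V_1(x)=\min_\mu\mathrm E[e(X)(x-\mu)^2],\qquad(1-\rho)\mathrm V_0(x)=\min_\mu\mathrm E[(1-e(X))(x-\mu)^2].$$
The ratio of these lies between $a/(1-a)$ and $b/(1-b)$. In the coordinates of appendix B, every $t\lambda_i$ is such a ratio, so $\theta_i\in[a,b]$.

Expanding $\sum_i\nu_i(b-\theta_i)(\theta_i-a)\ge0$ gives $Q\le(b-w_0)(w_0-a)$, the inequality of Bhatia and Davis (2000). With $\omega=w_0/w_1$, (B5) and the arithmetic–geometric mean inequality yield
$$\eta\le b(1-a)+a(1-b)-\frac{ab}{\omega}-(1-a)(1-b)\,\omega\le\bar\eta(a,b).$$
Both inequalities are equalities if the $\theta_i$ take only the values $a$ and $b$ and $\omega$ is the geometric mean of their odds.

For sharpness, fix $\rho\in(a,b)$ and take $a<a'<b'<b$. Choose $\lambda_1,\lambda_2$ so that $\theta_1=b'$ and $\theta_2=a'$. Choose $c_1,c_2>0$ so that $\omega$ is the geometric mean of the odds of $a'$ and $b'$. Take two controls that are normal in each group, with $\mathrm E_0X=0$, $\Sigma_0=I$, $\Sigma_1=\operatorname{diag}(\lambda_1,\lambda_2)$, and $\Delta_i=\zeta\sqrt{c_i}$. Then $m=3$ and $\eta=\bar\eta(a',b')$ for every $\zeta>0$.

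As $\zeta\to0$, the matrix of $T$ in the basis $(1,x_1,x_2)$ tends to $\operatorname{diag}(\rho,b',a')$. For small $\zeta$, all $\pi_s$ therefore lie in $(a,b)$. These are the true propensity scores of the twin. The twin has the same function $w_0$, and hence the same $\eta$ by Theorem 2(i). Now let $a'\to a$ and $b'\to b$.

*Part (ii).* By the Cauchy–Schwarz inequality, $\sqrt{b(1-a)}+\sqrt{a(1-b)}\le1$, with equality when $a+b=1$. Dividing $\bar\eta$ by the square of this sum gives
$$\bar\eta(a,b)\le\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2. \tag{C1}$$
The right side is at most $1/2$ exactly when $\kappa\le(3+2\sqrt2)^2=17+12\sqrt2$.

Changing $\rho$ multiplies the odds of $e(X)$ by a constant, so bounds with the same $\kappa$ hold at every $\rho$. Under the stated condition, $w_0$ is thus nondecreasing by Theorem 2(i). It is a nonconstant rational function of $\rho$, so it is strictly increasing.

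If $\kappa$ is larger, take $\rho=1/2$ and the symmetric bounds with odds ratio $\kappa$, for which (C1) is an equality. Part (i) supplies a model with three strata and $\eta>1/2$, so $w_0$ is strictly decreasing near $\rho=1/2$. A change in $\rho$ carries the symmetric bounds to $[a,b]$. ∎

### D. Proof of Proposition 1

*Part (i).* By (A1) and balance, the projection of $X$ on the span of the $\phi_s$ is $\sum_s\bar X_s\phi_s$ in both groups. This span is therefore a linear balancing score. Since $p_k=T^k1=\sum_s\pi_s^k\phi_s$ and the $\pi_s$ are distinct, the Vandermonde determinant shows that the two spans in (i) coincide.

Let $B$ be any linear balancing score, and let $g\in\mathcal X$ be orthogonal to $B$ in the pooled population. The common within-group projection of $g$ on $B$ is also its pooled projection, which is zero. Thus $\mathrm E(g\,Th)=\rho\,\mathrm E_1(gh)=0$ for all $h\in B$. Hence $TB\subseteq B$, and $B$ contains every $T^k1$.

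*Part (ii).* If $m=2$, then $(1,p)$ and $(\phi_1,\phi_2)$ have the same span. The projection of $y$ on it in group $j$ is $\sum_s\bar y_{js}\phi_s$, so $\tau_{APLE,j}=\sum_sf_{js}\tau_s=\tau_{RA,j}$.

Suppose that a nonconstant function is linear in $p$ at two values of $\rho$. The $\phi_s$ are linearly independent, so the map (A3), for some $k\ne1$, agrees with an affine function at $\pi_1,\dots,\pi_m$. That map is strictly convex or strictly concave, so $m\le2$.

*Part (iii).* We have $\tau_{APLE,1}-\tau_{APLE,0}=(\gamma_1-\gamma_0)\beta_p'\Delta$. Here $\gamma_1-\gamma_0$ is the coefficient on $dp$ in the projection of $y$ on $(1,d,p,dp)$. It equals $\mathrm E(\xi y)/\mathrm E(\xi^2)$, which is $r'\beta/\mathrm E(\xi^2)$ for the outcomes considered.

By the Cauchy–Schwarz inequality, the maximum of $|r'\beta|$ subject to $\beta'\Sigma_\rho\beta=\sigma^2$ is $\sigma(r'\Sigma_\rho^{-1}r)^{1/2}$. The result follows from (B4), (B5), and $\beta_p'\Delta=D(\beta_p'\Sigma_\rho\beta_p)^{1/2}$. ∎
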